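\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathtools,bm,cite}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Csel}{C_{\mathrm{sel}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title{Information Rates of Linear Receiver Front Ends under Additive White Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real-valued, power-constrained channel with $k$ receive branches and i.i.d. Cauchy noise is studied, in which a fixed linear front end, designed with knowledge of the channel, reduces the $k$ outputs to $r$ before decoding. It is shown that any rate achieved by such a front end is also achieved by simply selecting $r$ branches and using at most $32$ times the power. This holds for all dimensions, channel matrices and powers, whereas under Gaussian noise no bounded factor suffices. For a scalar input the factor is at most $32/e$, and in the low-power limit the ratio of capacities is at most $8/\pi$. For a scalar input, equal gains and $r\to\infty$, the factor is at most $8/\pi+o(1)$ at every power, and at most $2+o(1)$ if the input is Gaussian. The proofs rest on two dimension-free matrix inequalities for linear images of Cauchy vectors. Whether selection is exactly optimal for $1<r<k$ is left open.
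\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns a real-valued receiver with $k$ branches, each corrupted by its own additive white Cauchy noise (AWCN). The noises are independent and have a common scale parameter $\lambda$. The decoder does not see the branches themselves, but only $r\le k$ linear combinations of them. The coefficients may depend on the channel gains and on the power, but not on the noise. We ask how much the best such front end gains over the simplest one, which selects $r$ branches and discards the others.

The constraint arises whenever an array has more antennas than radio-frequency chains; see, e.g., \cite{Molisch04,Zhang05}. For additive white Gaussian noise (AWGN) and a scalar input, the answer is classical: one maximum ratio combiner is lossless, and with equal gains it saves a factor $k/r$ in power over selection. For impulsive noise the answer is less evident. A front end with several outputs can estimate large impulses from some outputs and cancel them from the others, and so it might retain an array gain that grows with $k$.

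Earlier work treats the two extremes $r=1$ and $r=k$. In \cite{Gulgun24}, rates of a large array in Cauchy noise are evaluated from the unprocessed outputs, and linear combining is noted to be lossy. In \cite{Pang24}, it is observed that a single linear combiner is no better than the strongest branch, and a genie-aided upper bound is derived for the full receiver. In \cite{Zamir98}, a matrix Fisher information inequality is proved for arbitrary linear maps; for our channel it returns the information of the full receiver whenever the gain vector lies in the row space of the front end. In \cite{Toscani16,Fahs18}, fractional versions of Fisher information are developed for stable laws. We are not aware of an earlier result showing that the rate stays bounded as $k$ grows, with $r\ge2$, the power and the largest gain held fixed.

For a scalar input of average power $P$, let $\gamma=P/\lambda^2$, and let $g_r$ be the sum of the $r$ largest squared gains. We show that every front end with $r$ outputs has capacity at most $\frac12\log(1+\frac4\pi\gamma g_r)$, while selection achieves $\frac12\log(1+\frac{e}{8\pi}\gamma g_r)$. The other $k-r$ branches are therefore worth at most a constant factor in power, however many they are.

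We then show that the Fisher information about the input at the output of the front end is at most $g_r/\lambda^2$, which is twice that of selection. This removes the factor $4/\pi$ from the upper bound for Gaussian inputs, and for arbitrary inputs in the high-power limit. For equal gains and large $r$, the advantage over selection is consequently at most $4.06$~dB${}+o(1)$, and at most $3.02$~dB${}+o(1)$ for Gaussian inputs.

Finally we allow a vector input and an arbitrary channel matrix, and show that a factor of $32$ in power always suffices for selection to match any front end. We do not claim that these constants are the best possible.

\section{Capacity Bounds}\label{sec:scalar}

The channel in this section is
\begin{equation}
\bm Y=\bm hX+\bm Z,\qquad \E[X^2]\le P,
\end{equation}
where $\bm h\in\mathbb R^k$ is nonzero and known, and $Z_1,\dots,Z_k$ are i.i.d. with density $\lambda/(\pi(\lambda^2+z^2))$. A front end is a matrix $A\in\mathbb R^{r\times k}$, and its capacity is
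\begin{equation}
C_A(P)=\sup_{X:\,\E[X^2]\le P}I(X;A\bm Y).
\end{equation}
We write $\Csel(P)$ for the maximum of $C_A(P)$ over the matrices formed by $r$ distinct rows of the identity. Rates are in nats.

By rescaling we take $\lambda=1$, so that $\gamma=P$. Enlarging the row space cannot decrease the mutual information, so we take $A$ to have rank $r$. Its columns are $\bm a_1,\dots,\bm a_k$. Both upper bounds below assign weights to the branches, and end with the elementary implication
\begin{equation}\label{eq:weights}
0\le d_i\le1,\quad\sum_i d_i=r\quad\Longrightarrow\quad\sum_i d_ih_i^2\le g_r .
\end{equation}
A branch with $\bm a_i=\bm 0$ receives weight zero and is omitted from the calculations.

We use three properties of the Cauchy law \cite{Verdu23,Pang24}. Its differential entropy is $\ent(Z_i)=\log4\pi$. The divergence between $Z_i$ and $Z_i+t$ is $\log(1+t^2/4)$. Lastly, $Z_i=U_i/V_i$ in law, where $U_i,V_i$ are independent standard Gaussian variables.

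\subsection{Lower and Upper Bounds}\label{subsec:bounds}

For the lower bound we use the matrix entropy power inequality (EPI) of Zamir and Feder \cite{Zamir93}. It states that if $\bm W$ has independent components with finite differential entropies, and $M$ has full row rank, then $\ent(M\bm W)\ge\ent(M\bm W^*)$, where $\bm W^*$ has independent Gaussian components with the same entropies.\footnote{The version for finite variances suffices. Condition on whether all $|Z_i|\le t$, apply it to the truncated variables, and let $t\to\infty$. The complementary event contributes at least $-o(1)$ to the entropy, because the density of $\bm Z$ is bounded.} A Gaussian variable with entropy $\log4\pi$ has variance $8\pi/e$. Taking $M=[B\ \ I]$, we obtain for any matrix $B$ and a standard Gaussian vector $\bm W$ independent of the noise
\begin{equation}\label{eq:zf}
I(\bm W;B\bm W+\bm Z)\ge\frac12\log\det\Big(I+\frac{e}{8\pi}B^TB\Big),
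\end{equation}
where $\bm Z$ has as many components as $B$ has rows. Selecting the $r$ strongest branches thus gives
\begin{equation}\label{eq:lb}
\Csel(P)\ge C_{\mathrm{lb,epi}}\coloneqq\frac12\log\Big(1+\frac{e}{8\pi}\gamma g_r\Big).
\end{equation}
For $r=k$, this replaces the largest squared gain in the lower bound of \cite{Pang24} by $\|\bm h\|^2$.

For the upper bound we follow \cite{Pang24} and reveal $\bm V$ to the decoder. The front end, which does not depend on $\bm V$, stays in place. Put $S_i=1/V_i^2$ and $S=\diag(S_i)$. Given $\bm V$, the noise $A\bm Z$ is Gaussian with covariance $\Sigma=ASA^T$. Define
\begin{equation}
G=A^T\Sigma^{-1}A,\qquad d_i=\E[S_iG_{ii}].
\end{equation}
The matrix $S^{1/2}GS^{1/2}$ is an orthogonal projection of rank $r$. Hence $0\le d_i\le1$, $\sum_id_i=r$, and $0\preceq G\preceq\diag(V_i^2)$. We now prove the first of our two matrix inequalities: for every $A$ of rank $r$,
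\begin{equation}\label{eq:first}
\boxed{\ \E[G]\preceq\frac4\pi\diag(d_1,\dots,d_k).\ }
\end{equation}

The Cauchy characteristic function gives $\E[e^{-tS_i}]=e^{-\sqrt{2t}}$, so that $\E[S_ie^{-tS_i}]=(2t)^{-1/2}\E[e^{-tS_i}]$. Multiply this by $t^{q-1}e^{-tb}/\Gamma(q)$ and integrate over $t>0$. For $b\ge0$ and $q\in\{1,2\}$, the result is
\begin{equation}\label{eq:levy}
\E\bigg[\frac{S_i}{(S_i+b)^q}\bigg]=\frac1q\sqrt{\frac\pi2}\;\E\big[(S_i+b)^{\frac12-q}\big].
\end{equation}

Let $\bm h\in\mathbb R^k$ be arbitrary, and put $\bm\tau=G\bm h$ and $Q=\bm h^TG\bm h$. Since $GSG=G$, there are two expressions for $Q$:
\begin{equation}\label{eq:twoQ}
Q=\sum_ih_i\tau_i=\sum_iS_i\tau_i^2 .
\end{equation}
Fix $i$, and let $\Sigma_1$ be $\Sigma$ with $S_i$ replaced by $1$. Then $w=\bm a_i^T\Sigma_1^{-1}\bm a_i$ lies in $(0,1]$, and the Sherman--Morrison formula gives
\[
\Sigma^{-1}\bm a_i=\frac{\Sigma_1^{-1}\bm a_i}{1+(S_i-1)w}.
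\]
It follows that $G_{ii}=1/(S_i+b)$ and $\tau_i=cG_{ii}$, where $b=1/w-1\ge0$ and $c=\bm a_i^T\Sigma_1^{-1}A\bm h/w$ do not depend on $S_i$. Applying \eqref{eq:levy} conditionally on the other variables, we find
\begin{equation}\label{eq:twoid}
d_i=\sqrt{\frac\pi2}\,\E\big[G_{ii}^{1/2}\big],\quad
\E[S_i\tau_i^2]=\frac12\sqrt{\frac\pi2}\,\E\bigg[\frac{\tau_i^2}{G_{ii}^{1/2}}\bigg].
\end{equation}
By \eqref{eq:twoQ}, \eqref{eq:twoid} and the Cauchy--Schwarz inequality,
\begin{align*}
(\E[Q])^2&\le\sum_i\E\bigg[\frac{\tau_i^2}{G_{ii}^{1/2}}\bigg]\cdot\sum_ih_i^2\,\E\big[G_{ii}^{1/2}\big]\\
&=\frac4\pi\,\E[Q]\sum_id_ih_i^2 .
\end{align*}
As $\E[Q]\le\|\bm h\|^2$ is finite, this proves \eqref{eq:first}.

Given $\bm V$, the channel from $X$ to $A\bm Y$ is Gaussian with signal-to-noise ratio at most $\gamma Q$. Therefore
\[
I(X;A\bm Y)\le I(X;A\bm Y|\bm V)\le\tfrac12\E[\log(1+\gamma Q)].
\]
Jensen's inequality, \eqref{eq:first} and \eqref{eq:weights} now give
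\begin{equation}\label{eq:ub}
C_A(P)\le C_{\mathrm{ub,genie}}\coloneqq\frac12\log\Big(1+\frac4\pi\gamma g_r\Big).
\end{equation}
Comparing with \eqref{eq:lb}, we conclude that for a scalar input and all $k$, $r$, $\bm h$, $A$ and $P$,
\begin{equation}\label{eq:main1}
\boxed{\ C_A(P)\le\Csel\Big(\frac{32}{e}P\Big).\ }
\end{equation}
The same two bounds show that $C_A(P)-\Csel(P)\le\frac12\log(32/e)<1.24$ nats.

They also show how many outputs a good front end needs. Suppose that at power $\kappa P$ a front end reaches the capacity that the full receiver has at power $P>0$. Then \eqref{eq:ub}, together with \eqref{eq:lb} for $r=k$, forces $g_r\ge e\|\bm h\|^2/(32\kappa)$. For equal gains this means $r\ge ek/(32\kappa)$, whereas under AWGN $r=1$ is enough.

\subsection{High-Power Regime}\label{subsec:high}

A better constant is obtained by dispensing with the genie. Let $p$ be the density of $A\bm Z$, and let $J=\int\nabla p\,\nabla p^T/p$ be its Fisher information matrix. Our second matrix inequality states that there are weights $\delta_i\in[0,1]$, depending only on $A$ and summing to $r$, such that
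\begin{equation}\label{eq:second}
\boxed{\ A^TJA\preceq\diag(\delta_1,\dots,\delta_k).\ }
\end{equation}
The Fisher information about $X$ in $A\bm Y$ is $J_{\bm h}=\bm h^TA^TJA\bm h$, so \eqref{eq:second} and \eqref{eq:weights} give $J_{\bm h}\le g_r$. A single Cauchy variable has Fisher information $1/2$, and so selection attains $g_r/2$.

To prove \eqref{eq:second}, we let $\bm h$ be arbitrary and write
\[
\bm v=A\bm h,\quad\ell=\log p,\quad\rho=\partial_{\bm v}\ell,\quad u=\sqrt p,
\]
so that $J_{\bm h}=\int\rho^2p$. The idea is to compute, branch by branch, how fast entropy grows and Fisher information decays when more Cauchy noise is added. The two totals are fixed by scaling.

\subsubsection{Regularity}
By choosing $r$ linearly independent columns of $A$, we can write $p$ as the convolution of a probability measure with a density $p_0$ that is a product of Cauchy densities in suitable linear coordinates. Every derivative of $p_0$ is bounded by a constant times $p_0$, and $p_0(\bm y+\bm x)\le K(1+\|\bm x\|)^{2r}p_0(\bm y)$ for a constant $K$. Both properties pass to $p$. Thus all derivatives of $\ell$ of positive order are bounded, $|\ell(\bm y+\bm x)-\ell(\bm y)|=O(\log(1+\|\bm x\|))$ uniformly in $\bm y$, and $\ell p$ is integrable. Moreover, $u$ and all its derivatives lie in $L^2$.

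For a fixed branch $i$, put $\phi^{\pm}=\phi(\bm y\pm t\bm a_i)$ and $\Delta\phi=\phi^+-\phi$, and define
\begin{align*}
\Lambda_i\phi&=\frac1{2\pi}\int_{\mathbb R}(2\phi-\phi^+-\phi^-)\frac{dt}{t^2},\\
\langle F\rangle_i&=\frac1{2\pi}\int_{\mathbb R}\int_{\mathbb R^r}F\,d\bm y\,\frac{dt}{t^2}.
\end{align*}
The operator $\Lambda_i$ has Fourier multiplier $|\bm a_i^T\bm\xi|$. Fubini's theorem and a translation in $\bm y$ give
\begin{equation}\label{eq:form}
\int\phi\,\Lambda_i\psi=\langle\Delta\phi\,\Delta\psi\rangle_i .
\end{equation}
We use this in three cases: $\phi\in H^1$ and $\psi\in H^2$; $\phi$ bounded and Lipschitz and $\psi\in W^{2,1}$; and $(\phi,\psi)=(\ell,p)$. In each case, the integrals over $\bm y$ of $|\phi(2\psi-\psi^+-\psi^-)|$ and of $|\Delta\phi\,\Delta\psi|$ are $O(t^2)$ near zero and $O(\log|t|)$ at infinity, so both sides converge absolutely.

\subsubsection{Two scaling identities}
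Define
\begin{equation}
\delta_i=\langle\Delta\ell\,\Delta p\rangle_i,\qquad
\mathcal E_i=\langle(p+p^+)(\Delta\rho)^2\rangle_i .
\end{equation}
The weight $\delta_i$ is a directional version of the fractional Fisher information in \cite{Fahs18}. The integral $\int\Delta\ell\,\Delta p\,d\bm y$ is the sum of the two divergences between $A\bm Z$ and $A\bm Z-t\bm a_i$. By data processing, each is at most $\log(1+t^2/4)$. Hence
\[
0\le\delta_i\le\frac1\pi\int_{\mathbb R}\log\Big(1+\frac{t^2}4\Big)\frac{dt}{t^2}=1 .
\]

Let $\Lambda=\sum_i\Lambda_i$. The Fourier transform $\hat p(\bm\xi)=\exp(-\sum_i|\bm a_i^T\bm\xi|)$ satisfies $-\bm\xi^T\nabla\hat p=\sum_i|\bm a_i^T\bm\xi|\,\hat p$, which says that $\Lambda p=\dv(\bm yp)$. Differentiating along $\bm v$ gives $\Lambda(\rho p)=\dv(\bm y\rho p)+\rho p$. By the product rule,
\begin{align*}
\ell\,\Lambda p&=rp+\dv\big(\bm y(\ell-1)p\big),\\
2\rho\,\Lambda(\rho p)-\rho^2\Lambda p&=2\rho^2p+\dv(\bm y\rho^2p).
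\end{align*}
If $\phi$ and $\dv(\bm y\phi)$ are both integrable, then $\int\dv(\bm y\phi)=0$, as one sees by testing against a smooth cutoff $\chi(\bm y/R)$ and letting $R\to\infty$. This applies to both divergence terms above, because all the other terms are integrable. We integrate, and use \eqref{eq:form} together with
\[
2\,\Delta\rho\,\Delta(\rho p)-\Delta(\rho^2)\,\Delta p=(p+p^+)(\Delta\rho)^2 ,
\]
to obtain
\begin{equation}\label{eq:totals}
\sum_i\delta_i=r,\qquad\sum_i\mathcal E_i=2J_{\bm h}.
\end{equation}

\subsubsection{The contribution of one branch}
Let $\partial$ denote differentiation along $\bm a_i$, and let $\mathcal H$ be the Hilbert transform in that direction, with multiplier $-\sqrt{-1}\,\mathrm{sgn}(\bm a_i^T\bm\xi)$. Then $\Lambda_i=\partial\mathcal H$. The function $\tilde u=\mathcal Hu$ is real, and it lies in $L^2$ together with all its derivatives. Cotlar's identity \cite{Cotlar55} states that $2\mathcal H(u\tilde u)=\tilde u^2-u^2$. Consequently
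\[
\Lambda_iu=\partial\tilde u,\quad\Lambda_i\tilde u=-\partial u,\quad\Lambda_i(u\tilde u)=\tilde u\,\partial\tilde u-u\,\partial u ,
\]
and therefore
\begin{equation}\label{eq:flux}
u\,\Lambda_i\tilde u+\Lambda_i(u\tilde u)-\tilde u\,\Lambda_iu=-2u\,\partial u=-\partial p .
\end{equation}
Multiply \eqref{eq:flux} by $\rho$, integrate, and apply \eqref{eq:form} to each term. Direct expansion shows that
\begin{multline*}
\Delta(\rho u)\Delta\tilde u+\Delta\rho\,\Delta(u\tilde u)-\Delta(\rho\tilde u)\Delta u\\
=(u+u^+)\,\Delta\rho\,\Delta\tilde u ,
\end{multline*}
so we arrive at
\begin{equation}
\sigma_i\coloneqq\int\rho\,\partial p=-\big\langle(u+u^+)\,\Delta\rho\,\Delta\tilde u\big\rangle_i .
\end{equation}
By Plancherel's theorem, $\langle(\Delta\tilde u)^2\rangle_i=\langle(\Delta u)^2\rangle_i$. Also $(u+u^+)^2\le2(p+p^+)$, and $4(\Delta u)^2\le\Delta\ell\,\Delta p$ because the logarithmic mean of $u$ and $u^+$ is at most their arithmetic mean. The Cauchy--Schwarz inequality thus gives
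\begin{equation}\label{eq:branch}
\sigma_i^2\le2\mathcal E_i\cdot\frac{\delta_i}4 .
\end{equation}
Since $J_{\bm h}=\int\rho\,\partial_{\bm v}p=\sum_ih_i\sigma_i$, \eqref{eq:branch} and \eqref{eq:totals} yield
\[
J_{\bm h}^2\le\frac12\sum_i\mathcal E_i\cdot\sum_i\delta_ih_i^2=J_{\bm h}\sum_i\delta_ih_i^2 .
\]
As $\rho$ is bounded, $J_{\bm h}$ is finite, and \eqref{eq:second} is proved.

\subsubsection{Information rates}
Stam's inequality \cite{Stam59} states that a real random variable with Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$. By Jensen's inequality, the same holds for conditional entropy and average conditional Fisher information.

Suppose first that $X\sim\mathcal N(0,P)$. The posterior law of $X$ given $A\bm Y$ has average Fisher information $1/P+J_{\bm h}$. Applying Stam's inequality to it, as in \cite{Efroimovich79}, we get at every power
\begin{equation}\label{eq:gauss}
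I(X;A\bm Y)\le\frac12\log(1+\gamma g_r)\quad\text{for Gaussian }X .
\end{equation}

Now allow any input, and fix $A$ with $\bm v\ne\bm 0$; otherwise the capacity is zero. In suitable linear coordinates $A\bm Y=(X+T,\bm W)$, where $(T,\bm W)$ depends only on the noise and $T$ is a centered Cauchy variable. Given $\bm W$, the average Fisher information of $T$ is $J_{\bm h}$. Hence
\begin{align*}
I(X;A\bm Y)&\le\ent(X+T)-\ent(T|\bm W)\\
&\le\ent(X+T)-\tfrac12\log(2\pi e/g_r).
\end{align*}
Let $F$ be the event $|T|>P^{1/3}$, whose probability is $\epsilon=O(P^{-1/3})$. Conditioning on whether $F$ occurs lowers $\ent(X+T)$ by at most the binary entropy of $\epsilon$. Off $F$, the second moment of $X+T$ is at most $P+P^{2/3}$. On $F$, we bound the entropy by the cross-entropy with the standard Cauchy density. Since $1+(x+t)^2\le2(1+x^2)(1+t^2)$, the contribution of $F$ is at most
\[
\epsilon\log(2\pi(1+P))+\E[\mathbf 1_F\log(1+T^2)]=o(1).
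\]
So $\ent(X+T)\le\frac12\log(2\pi eP)+o(1)$, uniformly over admissible inputs. For each fixed front end we therefore have
\begin{equation}\label{eq:high}
C_A(P)\le\frac12\log(\gamma g_r)+o(1),\qquad P\to\infty .
\end{equation}
This is the bound that \cite{Pang24} obtains for the full receiver after Jensen's inequality, with $g_r$ in place of $\|\bm h\|^2$.

\subsection{Low-Power Regime}

At low power the EPI is loose, and we use instead the formula of \cite{Verdu90}: the limit of capacity divided by $P$ is the supremum over $x\ne0$ of $x^{-2}$ times the divergence between the outputs for inputs $x$ and $0$. For a selected set $\mathcal S$ of branches, this supremum is
\[
\sup_{x\ne0}\frac1{x^2}\sum_{i\in\mathcal S}\log\Big(1+\frac{h_i^2x^2}4\Big)=\frac14\sum_{i\in\mathcal S}h_i^2 .
\]
Thus $\Csel(P)=\gamma g_r/4+o(\gamma)$, as noted in \cite{Pang24} for $r=k$. On the other hand, \eqref{eq:ub} gives $C_A(P)\le2\gamma g_r/\pi$. For all $k$, $r$ and $\bm h$, it follows that
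\begin{equation}
\limsup_{P\to0}\ \sup_A\frac{C_A(P)}{\Csel(P)}\le\frac8\pi .
\end{equation}
In terms of minimum energy per bit, no front end improves on selection by more than $4.06$~dB.

\subsection{Many Branches with Equal Gains}

When all $h_i=1$ and $r$ is large, the factor $8/\pi$ is asymptotically valid at every power. To see this, we replace the EPI by the classical one-step estimator (see, e.g., \cite{Lehmann98}), and include the required moment bound.

Let $m$ be an odd integer with $|m-\sqrt r|\le1$. Let $X+\eta$ be the median of $Y_1,\dots,Y_m$, and put
\[
\hat X=X+\eta+\frac2{r-m}\sum_{i=m+1}^r\psi\big(Y_i-(X+\eta)\big),
\]
where $\psi(z)=2z/(1+z^2)$. The error $\hat X-X$ depends only on the noise.

We have $\psi=\mathrm{Im}\,\omega$, where $\omega(z)=(1+\sqrt{-1}\,z)/(1-\sqrt{-1}\,z)$ has modulus one on the real line and is bounded and analytic in the upper half-plane. The Poisson formula, applied to $\omega$ and $\omega^2$, shows that $\psi(Z_i+t)$ has mean $2t/(4+t^2)$ and variance $\frac12(1-|\omega(t+\sqrt{-1})|^2)\le\frac12$. Given $\eta$, the error $\hat X-X$ therefore has mean $\eta^3/(4+\eta^2)$ and variance at most $2/(r-m)$.

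The Chernoff bound for the binomial law gives, with an absolute constant $c>0$,
\[
\Pr\{|\eta|>t\}\le2\Big(1-\frac{4}{\pi^2}\arctan^2t\Big)^{m/2}\le2(1+t^2)^{-cm}.
\]
For large $m$ this implies $\E[\eta^6]=O(m^{-3})$. Hence $\E[(\hat X-X)^2]\le(2+\varepsilon_r)/r$, where $\varepsilon_r=O(r^{-1/2})$ depends only on $r$. For a Gaussian input, Gaussian noise is the worst additive noise of a given second moment \cite{Cover06}. So, for large $r$, selection with a Gaussian input achieves at least
\begin{equation}\label{eq:eff}
\frac12\log\Big(1+\frac{\gamma r}{2+\varepsilon_r}\Big).
\end{equation}
Together with \eqref{eq:ub}, this shows that for equal gains and large $r$, uniformly in $k$, $A$ and $P$,
\begin{equation}
C_A(P)\le\Csel\Big(\frac4\pi(2+\varepsilon_r)P\Big).
\end{equation}
If both receivers use Gaussian inputs, \eqref{eq:gauss} and \eqref{eq:eff} improve the factor to $2+\varepsilon_r$. By \eqref{eq:high}, the same factor holds for arbitrary inputs and fixed $A$, up to a rate difference that vanishes as $P\to\infty$.

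\section{Discussion on Vector Inputs}\label{sec:vector}

We now let the input have $n$ components:
\begin{equation}
\bm Y=H\bm X+\bm Z,\qquad\E[\|\bm X\|^2]\le P,
\end{equation}
where $H\in\mathbb R^{k\times n}$ is known and $\bm Z$ is as before. The capacities $C_A$ and $\Csel$ are defined in the same way, so the selected set may depend on $H$ and $P$. The branches can no longer be ranked by a single gain. However, the weights in \eqref{eq:first} do not depend on the signal direction, and they can be rounded to a selection.

Projecting $\bm X$ onto the row space of $AH$ changes neither $A\bm Y$ nor the mutual information, and does not increase the power. We may therefore assume that $K_X=\E[\bm X\bm X^T]$ has rank at most $r$. Let $B=HK_X^{1/2}$, with rows $\bm b_i^T$. Revealing $\bm V$, and using the concavity and monotonicity of $\log\det$ together with \eqref{eq:first}, we have
\begin{align}
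I(\bm X;A\bm Y)&\le\frac12\E\big[\log\det(I+B^TGB)\big]\nonumber\\
&\le\frac12\log\det\Big(I+\frac4\pi\sum_id_i\bm b_i\bm b_i^T\Big).\label{eq:frac}
\end{align}

We round the weights by independent sampling, a device used for determinant maximization in \cite{Nikolov15,Singh20}. For a set $\mathcal T$ of branches, let $D_{\mathcal T}\ge0$ be the Gram determinant of the vectors $\bm b_i$, $i\in\mathcal T$, with $D_\emptyset=1$. It vanishes when $|\mathcal T|>r$. By the Cauchy--Binet formula, for any $w_i\ge0$,
\begin{equation}\label{eq:cb}
\det\Big(I+\sum_iw_i\bm b_i\bm b_i^T\Big)=\sum_{|\mathcal T|\le r}D_{\mathcal T}\prod_{i\in\mathcal T}w_i .
\end{equation}
Draw $r$ branches independently, choosing $i$ with probability $d_i/r$, and let $\mathcal S$ be the set of those drawn. Suppose that $|\mathcal T|=t\le r$. A single draw misses $\mathcal T$ with probability at least $1-t/r$, because $d_i\le1$. Counting only the outcomes in which each member of $\mathcal T$ is drawn exactly once, and setting $0^0=1$, we get
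\begin{align*}
\Pr\{\mathcal T\subseteq\mathcal S\}&\ge\frac{r!}{(r-t)!}\Big(1-\frac tr\Big)^{r-t}\prod_{i\in\mathcal T}\frac{d_i}r\\
&=\prod_{j=r-t+1}^r\Big(1-\frac1j\Big)^{j-1}\prod_{i\in\mathcal T}d_i\ \ge\ \prod_{i\in\mathcal T}\frac{d_i}e .
\end{align*}
Now take $w_i=(4e/\pi)\mathbf 1\{i\in\mathcal S\}$ in \eqref{eq:cb}. The expectation of the result is at least the determinant in \eqref{eq:frac}. Hence some set $\mathcal S$, which we may enlarge to size $r$, satisfies
\begin{equation}\label{eq:round}
I(\bm X;A\bm Y)\le\frac12\log\det\Big(I+\frac{4e}\pi\sum_{i\in\mathcal S}\bm b_i\bm b_i^T\Big).
\end{equation}

Select the branches in $\mathcal S$, and transmit a Gaussian input of covariance $32K_X$. Since $32\cdot e/(8\pi)=4e/\pi$, \eqref{eq:zf} shows that this achieves at least the right-hand side of \eqref{eq:round}. We have thus proved that for all $n$, $k$, $r$, $H$, $A$ and $P$,
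\begin{equation}\label{eq:main2}
\boxed{\ C_A(P)\le\Csel(32P).\ }
\end{equation}
Because the dimensions are arbitrary, \eqref{eq:main2} also covers front ends with memory over a block of $N$ channel uses. A linear map from the $Nk$ received samples to $Nr$ outputs is then compared with a selection of $Nr$ of those samples.

\section{Conclusion}

Under i.i.d. Cauchy noise, the array gain available through a fixed linear front end is determined, up to a constant, by the best $r$ branches, where $r$ is its number of outputs. The advantage over selection is at most a factor of $32$ in power. For a scalar input it is at most $8/\pi$ in the low-power limit, and at most $2$ in Fisher information. An array gain beyond these factors requires more outputs, or a front end that is nonlinear or adapts to the noise. Selection is exactly optimal for $r=1$ \cite{Pang24} and, trivially, for $r=k$. We conjecture that for a scalar input it also maximizes the Fisher information for every intermediate $r$, that is, $J_{\bm h}\le g_r/(2\lambda^2)$. We have proved this only to within a factor of two.

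\end{document}
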